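# Lower Bounds for Bitwise Range-Summable Hash Functions and Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash function on $n$-bit strings is bitwise range-summable if its values can be added up quickly over any subcube. Such functions let a data stream sketch absorb a whole subcube in one update.

We prove two lower bounds. For every $k$-universal hash function with $2\le k\le 2^{n/10}$ and a seed of any length, a non-adaptive algorithm must read $\Omega(kn)$ seed bits to compute, or even approximate, subcube sums. Every linear sketch whose sum of squared counters estimates the second moment within $1\pm\epsilon$ must change $\epsilon^{-2+o(1)}$ counters on some subcube update, provided $n=\omega(\log\epsilon^{-1})$. The first bound is tight up to a constant factor, and the second up to the $o(1)$. For affine ranges, we prove nearly the same bounds for exact adaptive algorithms (when $k\le n$) and for linear sketches with arbitrary estimators.

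We also give a data structure, not a linear sketch, that estimates the second moment with time $\epsilon^{-1}\mathrm{poly}(n,\log\epsilon^{-1})$ per affine range update.

## 1 Introduction

Much of the appeal of hashing in data streams is that an update is local. A highly independent hash function needs a long seed, but one evaluation need only read a few words of it [18, 13]. An accurate sketch needs many counters, but one item need only change one of them [7].

Range-summable hash functions, introduced by Feigenbaum *et al.* [10], allow an update to name a range of items. Locality survives when the ranges are intervals [8, 15]. Calderbank, Gilbert, Levchenko, Muthukrishnan, and Strauss [5] considered *bitwise* ranges, which are subcubes, and more generally affine spaces. Their range-sums process the entire seed, and their sketch visits all of its $\Theta(\epsilon^{-2})$ counters on a range update. We ask how much a better hash function or a better sketch could save.

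Our contributions are:

1. For every $k$-universal hash function with $2\le k\le2^{n/10}$, non-adaptive subcube sums need $\Omega(kn)$ seed bits, even when they are approximate. An optimal seed has $O(kn)$ bits in total, so tables of any size save at most a constant factor. For exact sums over affine spaces and $k\le n$, the bound also holds for adaptive algorithms.

2. Every norm-preserving sketch changes $\epsilon^{-2+o(1)}$ counters on a subcube update when $n=\omega(\log\epsilon^{-1})$, and $\Omega(\epsilon^{-2})$ counters when $n\ge\epsilon^{-\Omega(1)}$. The sketch of [5] is therefore essentially optimal in this class. For real linear sketches with arbitrary estimators and $2^n\ge200\epsilon^{-2}$, we prove $\Omega(\epsilon^{-0.83})$ for subcubes and $\Omega(\epsilon^{-2}/\log\epsilon^{-1})$ for affine spaces.

3. Outside the class of linear sketches, the dependence of the update time on $\epsilon$ can be reduced from $\epsilon^{-2}$ to $\epsilon^{-1}$. The price is a factor $\mathrm{poly}(n,\log\epsilon^{-1})$ in time and space.

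The two tight bounds for subcubes have a common cause. There are $3^n$ subcubes in a space of dimension $2^n$, and no single vector is close to many of them.

Section 2 gives definitions and related work. Sections 3 and 4 prove the bounds for hash functions and for sketches. Section 5 gives the faster data structure, and Section 6 concludes.

## 2 Definitions and Preliminaries

We write $\lg$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Ranges.** A pattern $c\in\{0,1,*\}^n$ describes the subcube of strings that agree with it outside its stars. Identify $\mathbb R^{2^n}$ with $(\mathbb R^2)^{\otimes n}$ and put
$$u_0=(1,0),\qquad u_1=(0,1),\qquad u_*=(1,1)/\sqrt2,\qquad u_c=u_{c_1}\otimes\cdots\otimes u_{c_n}.$$
Thus $u_c$ is the indicator vector of the subcube, scaled to unit length. An *affine range* is an affine subspace of $\mathbb F_2^n$. Every subcube is an affine range.

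**Universal Hashing.** A function $h:\{0,1\}^n\times\{0,1\}^s\to\{0,1\}$ is *$k$-universal* if, for a uniform seed $\sigma\in\{0,1\}^s$, its values at any $k$ distinct points are independent and uniform. Let $H$ be the random vector with $H_x=(-1)^{h(x;\sigma)}$. Computing the sum of $h$ over a subcube is equivalent to computing
$$Z_c=\langle H,u_c\rangle .$$
For $k\ge2$ we have $\mathbb E Z_c^2=1$. Hence the answer $0$, which requires no access to the seed, has mean squared error $1$.

**Reading the Seed.** We charge an algorithm only for the seed bits it reads. It begins by reading a *header*, a fixed and possibly empty set $D$ of positions. It is *non-adaptive* if the remaining positions are determined by the range and the contents of the header. More generally, it has *branching* $R$ if, for each range and each header value, the set of further positions it reads is one of at most $R$ sets.

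**Sketches.** An update adds a number to $v_x$ for every $x$ in a range, where $v\in\mathbb R^{2^n}$ starts at zero. A *linear sketch* is a random real matrix $S$, with any finite number of rows. Its counters are the entries of $Sv$, so an update on $c$ changes the counters in the support of $Su_c$. The sketch is *$\epsilon$-norm-preserving* if, for every $v$,
$$\Pr\big[\,\big|\|Sv\|^2-\|v\|^2\big|\le\epsilon\|v\|^2\,\big]\ge 1/2 .$$
The sketch of [5, Section 5] has this property with $O(\epsilon^{-2})$ counters. Its range update takes time $O(n^3+\epsilon^{-2}n^2)$.

**Related Work.** For even $k$, BCH codes give $k$-universal functions with $kn/2+1$ seed bits [2]. Quadratic polynomials give 7-universal functions with polynomial-time affine range-sums; see [5]. The algorithm claimed in [5] for higher degrees would count the zeros of any cubic polynomial, which is #P-complete [9]. Nothing here depends on that claim.

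Siegel [18] proved a probe lower bound for point evaluation, which weakens as the seed grows. Larsen *et al.* [13] matched it non-adaptively; in particular, $O(n)$ probes into $O(k)$ words of $O(n)$ bits suffice. Dyadic simulation reduces an interval sum to $O(n)$ hash evaluations, at places determined by the interval [15]. For Gaussian variables it extends to boxes of fixed dimension [16]. We know of no earlier range-sum lower bound that grows linearly with $k$ for seeds of unrestricted length.

For point updates, Nelson and Nguyễn [17] bound the column sparsity of maps that preserve many vectors at once. Larsen, Nelson, and Nguyễn [12] prove update time bounds that are at most logarithmic in the domain size. Under our definition, one counter per point suffices [7], and after a Haar transform $O(n)$ counters per interval suffice [8]. Discrepancy bounds already show that *exact* linear representations of subcubes are exponentially costly [14]. Our concern is the tight dependence on $k$ and $\epsilon$.

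## 3 Hash Function Lower Bounds

We start with the inequality behind both tight bounds for subcubes. It is proved in the Appendix.

LEMMA 3.1. *For every $g\in(\mathbb R^2)^{\otimes m}$,*
$$\sum_{c\in\{0,1,*\}^m}\langle g,u_c\rangle^6\le(5/4)^m\|g\|^6 .$$

It follows that any group of vectors that captures a typical subcube must capture a great deal else.

LEMMA 3.2. *Let $(g_j)$ be a finite family in $(\mathbb R^2)^{\otimes m}$. For each pattern $c$ choose any index set $J(c)$, and put*
$$a(c)=\sum_{j\in J(c)}\langle g_j,u_c\rangle^2,\qquad W(c)=\sum_{j\in J(c)}\|g_j\|^2 .$$
*Then, for uniform $c$ and with $0/0=0$,*
$$\mathbb E_c\,\frac{a(c)^3}{W(c)^2}\le(5/6)^m\cdot2^{-m}\sum_j\|g_j\|^2 .$$

*Proof.* Discard zero vectors. By Hölder's inequality,
$$\frac{a(c)^3}{W(c)^2}\le\sum_{j\in J(c)}\frac{\langle g_j,u_c\rangle^6}{\|g_j\|^4}.$$
Extend the sum to all $j$ and average over the $3^m$ patterns. By Lemma 3.1, the $j$th term has mean at most $(5/12)^m\|g_j\|^2$. ∎

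On the other hand, a few seed bits reveal little about a $k$-universal function. This is a standard moment argument.

LEMMA 3.3. *Let $h$ be $k$-universal with $k$ even, and let $\mathcal E$ be an event of probability at least $2^{-t}$. Then $\|\mathbb E[H\mid\mathcal E]\|^2\le k\,2^{2t/k}$.*

*Proof.* For a unit vector $v$, the $k$th moment of $\langle H,v\rangle$ is the same as for independent signs, so it is at most $k^{k/2}$. Hence
$$\mathbb E[\langle H,v\rangle\mid\mathcal E]\le\big(2^t\,\mathbb E\langle H,v\rangle^k\big)^{1/k}\le\sqrt k\,2^{t/k}.$$
Maximize over $v$. ∎

**Subcubes.** We apply Lemma 3.2 to the Fourier coefficients of $H$ as a function of the seed.

THEOREM 3.1. *Let $k\ge2$ be even, and let $h$ be $k$-universal with a seed of any length. Suppose an algorithm with branching $R$ reads at most $t$ seed bits and outputs $Y_c$, where $\mathbb E(Y_c-Z_c)^2\le1/2$ over a uniform pattern and seed. Then*
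$$t\ge\frac k4\Big(n\lg\frac65-2\lg k-3\lg(2R)\Big).$$

Since $\lg(6/5)>0.263$, non-adaptive algorithms ($R=1$) need $\Omega(kn)$ bits for all $2\le k\le2^{n/10}$. For odd $k$, use $k-1$. Reading an entire BCH seed matches this bound.

*Proof.* By averaging, we may fix any private coins of the algorithm.

A *view* assigns to each header value $b$ a set $I(b)\subseteq[s]\setminus D$ with $|D|+|I(b)|\le t$. It reveals $\sigma_D$ and $\sigma_{I(\sigma_D)}$. Define
$$a(c)=\max_{\text{views }V}\ \mathbb E\big[\,\mathbb E[Z_c\mid V]^2\,\big].$$

We first bound $a(c)$ from below. Fix $c$. For each header value, number the possible read sets from $1$ to at most $R$. The $i$th sets form a view $V_i$, where we use the empty set if there is no $i$th set. Let $\mathcal E_i$ be the event that the algorithm reads exactly its $i$th set. These events partition the seeds.

Simulating the algorithm shows that $V_i$ determines whether $\mathcal E_i$ occurs, and determines $Y_c$ when it does. Put $\mu_i=\mathbb E[Z_c\mid V_i]$. Then
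$$1-\mathbb E(Y_c-Z_c)^2=\sum_i\mathbb E\big[(2Y_c\mu_i-Y_c^2)\mathbf 1_{\mathcal E_i}\big]\le\sum_i\mathbb E\mu_i^2\le R\,a(c).$$
Thus $\mathbb E_c\,a(c)\ge1/(2R)$, and by convexity $\mathbb E_c\,a(c)^3\ge(2R)^{-3}$.

For the upper bound, use the following orthonormal basis for functions of the seed:
$$\phi_{b,A}(\sigma)=2^{|D|/2}\,\mathbf 1[\sigma_D=b]\,(-1)^{\sum_{i\in A}\sigma_i},\qquad A\subseteq[s]\setminus D .$$
Let $g_{b,A}=\mathbb E[\phi_{b,A}H]$. By Parseval's identity, $\sum\|g_{b,A}\|^2=\mathbb E\|H\|^2=2^n$.

For each $c$, take a view $V$ attaining $a(c)$, and let $J(c)=\{(b,A):A\subseteq I(b)\}$. The basis functions indexed by $J(c)$ span exactly the functions of $V$. Conditional expectation is the orthogonal projection onto this span, so
$$a(c)=\sum_{J(c)}\langle g_{b,A},u_c\rangle^2,\qquad W(c)=\sum_{J(c)}\|g_{b,A}\|^2=\mathbb E\,\big\|\mathbb E[H\mid V]\big\|^2 .$$
Each value of $V$ has probability at least $2^{-t}$, so Lemma 3.3 gives $W(c)\le k2^{2t/k}$. Lemma 3.2 now yields
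$$(2R)^{-3}\le\mathbb E_c\,a(c)^3\le(5/6)^n\,k^2\,2^{4t/k}.$$
Take logarithms. ∎

The proof uses only that the variables $H_x$ are orthonormal and that $\mathbb E\langle H,v\rangle^k\le k^{k/2}$ for unit vectors $v$. It therefore also covers real-valued families whose joint moments agree with those of independent Gaussians up to order $k$.

**Affine Ranges.** There are so many affine spaces that a similar count works for polynomials of degree $k/2$ in $H$. This removes the restriction on adaptivity.

THEOREM 3.2. *Let $n$ be divisible by $4$, let $k$ be even with $2\le k\le n/6$, and let $h$ be $k$-universal. Any adaptive algorithm that computes all affine range-sums of $h$ exactly reads more than $kn/16-1$ seed bits in the worst case.*

Lowering $k$ and restricting the domain gives $\Omega(kn)$ for all $2\le k\le n$.

*Proof.* Put $d=k/2$ and $q=2^{n/2}$, and identify the domain with $\mathbb F_q^2$. We use the subspace code of [11], which consists of the graphs of the maps
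$$x\mapsto\sum_{0\le i<n/4}a_ix^{2^i},\qquad a_i\in\mathbb F_q .$$
There are $2^{n^2/8}$ such graphs. Each is an $\mathbb F_2$-subspace with $q$ points. By counting roots, two of them share at most $\sqrt q$ points.

For each graph $A$, define
$$f_A=\binom qd^{-1/2}\sum_{X\subseteq A,\ |X|=d}\ \prod_{x\in X}H_x .$$
By $k$-universality, the products over $d$-sets are orthonormal functions of the seed. So the $f_A$ are unit vectors in a space $\mathcal V$ of dimension at most $2^{dn}$. For $A\ne A'$,
$$0\le\langle f_A,f_{A'}\rangle=\binom{|A\cap A'|}d\Big/\binom qd\le2^{-dn/4}.$$

Suppose that $t\le dn/8-1$ bits suffice. Since $f_A$ is symmetric in the signs on $A$, it is determined by the range-sum. It therefore has a decision tree of depth $t$, and so at most $4^t$ nonzero Fourier coefficients. Assign to $A$ a character $\chi$ with $|\langle f_A,\chi\rangle|\ge2^{-t}$.

The squared lengths of the projections of all characters onto $\mathcal V$ sum to $\dim\mathcal V$. Hence at most $4^t2^{dn}$ characters are assigned.

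Suppose one character is assigned to $L$ graphs. A suitably signed sum of their functions has squared norm at least $L^24^{-t}$ and at most $L+L^22^{-dn/4}$. As $2^{-dn/4}\le4^{-t}/2$, this forces $L\le2\cdot4^t$. Therefore
$$2^{n^2/8}\le2\cdot16^t\,2^{dn}<2^{3dn/2},$$
which contradicts $d\le n/12$. ∎

## 4 Sketch Lower Bounds

We now apply Lemma 3.2 to the rows of a sketch, on a small random set of coordinates. It shows that the counters changed by a subcube also carry much of the norm of many orthogonal vectors near that subcube. A few counters cannot do this accurately.

We use the following case of the Carbery–Wright inequality [6]. There is an absolute constant $C$ such that every nonzero polynomial $Q$ of degree at most two in independent standard Gaussians satisfies, for all $\alpha>0$,
$$\Pr\big[\,|Q|\le\alpha(\mathbb EQ^2)^{1/2}\,\big]\le C\sqrt\alpha .\tag{4.1}$$

THEOREM 4.1. *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1/2$, and let $r\ge1$ be an integer with $n\ge400r$ and $\binom nr\ge\epsilon^{-2}$. If $S$ is $\epsilon$-norm-preserving and $c$ is an independent uniform pattern, then with probability at least $1/5$ the vector $Su_c$ has at least $C_0^{-r}\epsilon^{-2}$ nonzero entries.*

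*Proof.* Since $Su_c\ne0$ with probability at least $1/2$, taking $C_0$ large lets us assume that $\epsilon$ is below any fixed constant.

Let $m=200r$, and let $M$ be a uniform $m$-subset of $[n]$, independent of $S$ and $c$. For $T\subseteq[n]$, obtain $u_{c,T}$ from $u_c$ by rotating each factor indexed by $T$ through a right angle. For fixed $c$, these vectors form an orthonormal basis.

*Consequences of accuracy.* Let $\ell=\sum_{i<r}\binom mi\le(200e)^r<544^r$. For $r\le|T|\le m$, put
$$p_T=2^{-m}\Pr_M[T\subseteq M]=2^{-m}\binom m{|T|}\Big/\binom n{|T|}.$$
Then $\sum p_T\le1$. Also $p_T\le1/\binom nr\le\epsilon^2$, because $m\le n/2$. Form a matrix $B=[B_0\ B_1\ B_2\ B_3]$ with the following columns:

- $B_0$ has the single column $u_c$.
- $B_1$ has columns $2^{-m/2}u_{c,T}$ for $T\subseteq M$.
- $B_2$ has columns $\ell^{-1/2}u_{c,T}$ for $T\subseteq M$ with $|T|<r$.
- $B_3$ has columns $\sqrt{p_T}\,u_{c,T}$ for $T\subseteq[n]$ with $r\le|T|\le m$.

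We have $\|B\|_F^2\le4$ and $\|B_3^\top B_3\|_F\le\epsilon$. The block $B_3$ does not depend on $M$.

Let $\gamma$ be an independent standard Gaussian vector, and put $K=B^\top(S^\top S-I)B$ and $Q=\gamma^\top K\gamma$. By Markov's inequality, $\|B\gamma\|^2\le40$ with probability at least $9/10$. Norm preservation, applied to $B\gamma$, then gives $\Pr[|Q|\le40\epsilon]\ge2/5$.

Call $(S,c,M)$ *good* if $\Pr_\gamma[|Q|\le40\epsilon]\ge1/5$. A triple is good with probability at least $1/4$. For a good triple, (4.1) gives
$$2\|K\|_F^2+(\operatorname{tr}K)^2=\mathbb E_\gamma Q^2\le(C_1\epsilon)^2$$
with an absolute constant $C_1$. Assume $C_1\epsilon\le1/2$. The first diagonal entry, the trace, and the last diagonal block of $K$ then give, respectively,
$$\|Su_c\|^2\ge1/2,\tag{4.2}$$
$$\|SB_1\|_F^2\le5,\qquad\|SB_2\|_F^2\le5,\tag{4.3}$$
$$\|B_3^\top S^\top SB_3\|_F\le(C_1+1)\epsilon .\tag{4.4}$$

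Let $J$ be the support of $Su_c$, and let $S_J$ consist of the rows of $S$ indexed by $J$. Define
$$W=\sum_{T\subseteq M}\|S_Ju_{c,T}\|^2,\qquad W'=\sum_{T\subseteq M,\ |T|\ge r}\|S_Ju_{c,T}\|^2 .$$

*The sum $W'$ is large.* Fix $S$, $M$, and the part of $c$ outside $M$. The span of $\{u_{c,T}:T\subseteq M\}$ is a copy of $(\mathbb R^2)^{\otimes m}$, and it does not depend on the rest of $c$. Let $g_j$ be the projection of row $j$ onto this span. Then
$$\sum_j\|g_j\|^2=2^m\|SB_1\|_F^2,\qquad\sum_{j\in J}\|g_j\|^2=W,\qquad\sum_{j\in J}\langle g_j,u_c\rangle^2=\|Su_c\|^2 .$$
If $\|SB_1\|_F^2\le5$, then Lemma 3.2 and Markov's inequality give $\|Su_c\|^6\le250(5/6)^mW^2$, except with probability $1/50$ over the rest of $c$.

So, outside an event of probability at most $1/50$, (4.2) shows that every good triple has $W\ge(6/5)^{100r}/45$. By (4.3), the terms with $|T|<r$ contribute at most $5\ell$ to $W$. Since $(6/5)^{100}>8\cdot10^7$, these triples satisfy
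$$W'\ge(8\cdot10^7)^r/45-5\cdot544^r\ge1 .$$

*Few counters make $W'$ small.* Put $t=\big(50\cdot2^m(C_1+1)\epsilon\big)^{-2}$. Fix $S$ and $c$ such that (4.4) holds and $|J|\le t$. Neither condition involves $M$.

The matrix $G=B_3^\top S_J^\top S_JB_3$ has rank at most $t$, and $0\preceq G\preceq B_3^\top S^\top SB_3$. Hence
$$\mathbb E_MW'=2^m\operatorname{tr}G\le2^m\sqrt t\,\|G\|_F\le2^m\sqrt t\,(C_1+1)\epsilon=1/50 .$$
Thus $\Pr_M[W'\ge1]\le1/50$.

Combining the two steps, a triple is good and has $|J|\le t$ with probability at most $2/50$. Therefore $\Pr[|J|>t]\ge1/4-2/50>1/5$. Finally, $t\ge C_0^{-r}\epsilon^{-2}$ for a suitable $C_0$. ∎

COROLLARY 4.1. *Let $\epsilon\to0$. For every $\epsilon$-norm-preserving sketch, some subcube update changes, in expectation, at least $\epsilon^{-2+o(1)}$ counters if $n=\omega(\log\epsilon^{-1})$. It changes $\Omega(\epsilon^{-2})$ counters if $n\ge\epsilon^{-\eta}$ for a fixed $\eta>0$.*

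*Proof.* Put $\lambda=\lg\epsilon^{-2}$ and $r=\lceil\lambda/\lg(n/\lambda)\rceil$. Once $n\ge1024\lambda$, we have $r\le\lambda$, $n\ge400r$, and $\binom nr\ge(n/\lambda)^r\ge\epsilon^{-2}$. In the first case $r=o(\lambda)$, and in the second $r=O(1)$. ∎

**Arbitrary Estimators.** A rank argument gives bounds that hold however the counters are decoded.

PROPOSITION 4.1. *Let $\epsilon\le1/10$ and $2^n\ge200\epsilon^{-2}$. Suppose that some function of $S$ and $Sv$ estimates $\|v\|^2$ within $1\pm\epsilon$ with probability at least $2/3$, for every $v\in\mathbb R^{2^n}$. Then, in expectation, some subcube update changes $\Omega(\epsilon^{-2(2-\lg3)})$ counters, and some affine update changes $\Omega(\epsilon^{-2}/\log\epsilon^{-1})$ counters.*

*Proof.* Choose $j$ with $100\le2^j\epsilon^2<200$, and keep only the columns of $S$ in a fixed $j$-dimensional subcube. Let $\rho$ be the rank of this submatrix.

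We use the standard Gaussian test. Draw the $2^j$ entries of $v$ independently, either all from $N(0,1)$ or all from $N(0,1+10\epsilon)$. By Chebyshev's inequality, $\|v\|^2$ is within $1\pm\epsilon$ of its mean with probability at least $49/50$. Since $(1+\epsilon)^2<(1-\epsilon)^2(1+10\epsilon)$, the estimator distinguishes the two cases with advantage more than $1/4$.

Given $S$, the counters are a function of $\rho$ independent Gaussians with the unknown variance. By Pinsker's inequality, the advantage is at most $4\epsilon\,\mathbb E\sqrt\rho$. So $\mathbb E\rho\ge\epsilon^{-2}/256$, and on average at least this many rows are nonzero.

A nonzero row has a nonzero sum on at least $2^j$ of the $3^j$ subcubes. This follows by induction: if its halves are $g_0$ and $g_1$, then at least two of $g_0$, $g_1$, $g_0+g_1$ are nonzero. A random subcube thus changes $\Omega(\epsilon^{-2}(2/3)^j)$ counters in expectation, which is the first claim.

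For the second claim we use isolation [20]. Choose $i$ uniformly from $\{2,\dots,j+1\}$ and impose $i$ random affine equations. If a row has between $2^{i-2}$ and $2^{i-1}$ nonzero entries, then by pairwise independence exactly one of them survives with probability at least $3/16$. So each nonzero row has a nonzero sum with probability at least $3/(16j)$. ∎

## 5 Faster Range Updates

The counters of a linear sketch depend only on $v$. We can do better by letting the memory depend on how $v$ was built. Alman and Yu [1] used this freedom to batch point updates. We use it to store each range in whichever of two bases makes it sparse. In this section, updates are integers and arithmetic on counters has unit cost.

LEMMA 5.1. *Fix an affine space $L\subseteq\mathbb F_2^n$ and a matrix $P\in\mathbb F_2^{m\times n}$. The table*
$$y(b)=\sum_{x\in L,\ Px=b}v_x\qquad(b\in\mathbb F_2^m)$$
*can be maintained with $2^{m+1}$ counters and time $2^{m/2}\mathrm{poly}(n,m)$ per affine update. It can be read out in time $O(m2^m)$.*

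*Proof.* Suppose an update adds $\delta$ on $A$, and that $A\cap L$ is nonempty and has dimension $a$. Gaussian elimination finds its image $b_0+U$ under $P$. Let $d=\dim U$. The update adds $\delta2^{a-d}$ to the $2^d$ entries in $b_0+U$. The Walsh–Hadamard transform of this increment is $\delta2^a(-1)^{z\cdot b_0}$ at the $2^{m-d}$ points $z\in U^\perp$, and zero elsewhere.

Keep two arrays. If $d\le m/2$, add the increment to the first array. Otherwise, add its transform to the second. The table $y$ is the first array plus the inverse transform of the second. ∎

It remains to estimate $\|v\|^2$ from such tables, which involve only linear hash functions. For this we combine two known tools, the recursive estimator of Braverman and Ostrovsky [4] and Count-Sketch [7]. Tirthapura and Woodruff [19] likewise rely on pairwise independence to process rectangles.

THEOREM 5.1. *For any fixed stream of affine updates, $\|v\|^2$ can be estimated within $1\pm\epsilon$ with probability at least $3/4$, using worst-case update time $\epsilon^{-1}\mathrm{poly}(n,\log\epsilon^{-1})$. The number of counters and the query time are $\epsilon^{-2}\mathrm{poly}(n,\log\epsilon^{-1})$.*

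*Proof.* We first approximate $w=v\cdot\mathbf 1_L$ for a fixed affine space $L$. Make $O(n)$ independent trials. Each trial chooses a uniform $P$ and keeps the table $y_0$ for $L$, together with the tables $y_i$ for $L\cap\{x:x_i=1\}$, $1\le i\le n$. Fix a nonzero $e\in\mathbb F_2^m$, and put $\Delta_i(b)=y_i(b)-y_i(b+e)$.

Fix $x$, and write $x_0=1$. The vectors $P(x+x')$ for $x'\ne x$ are uniform and pairwise independent. So $\Delta_i(Px)$ has mean $x_iw_x$ and variance at most $2^{1-m}\|w\|^2$. Put $\tau^2=20(n+1)2^{-m}\|w\|^2$. With probability at least $9/10$, all $n+1$ errors at $x$ are at most $\tau$. By a Chernoff bound and a union bound, except with probability $2^{-n}/100$, this holds for every $x$ in a majority of the trials.

Each trial and each $b$ nominates the string whose $i$th bit is $1$ exactly when $|\Delta_i(b)|>|\Delta_0(b)|/2$. Every $x$ with $|w_x|>3\tau$ is nominated. Let $\hat w_x$ be the median over trials of $\Delta_0(Px)$ for nominated $x\in L$, and zero otherwise. Then $|\hat w_x-w_x|\le3\tau$ everywhere, and $|\hat w_x|\le|w_x|+\tau$ on the $O(n2^m)$ nominees. Hence
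$$\sum_x(w_x^2-\hat w_x^2)^2\le72\tau^2\|w\|^2+O(n2^m\tau^4)=O(n^32^{-m})\|w\|^4 .\tag{5.1}$$

Now let $N=n+4$. For $0\le j<N$, let $\xi_j(x)=(-1)^{a_j\cdot x+b_j}$ with independent uniform coefficients. Put $L_0=\mathbb F_2^n$ and $L_{j+1}=\{x\in L_j:\xi_j(x)=1\}$. Let $w^{(j)}=v\cdot\mathbf 1_{L_j}$, and compute $\hat w^{(j)}$ as above with fresh randomness. Telescoping gives
$$\|v\|^2=2^N\|w^{(N)}\|^2-\sum_{j<N}2^j\sum_x\xi_j(x)\big(w^{(j)}_x\big)^2 .$$
Our estimate drops the first term and replaces each $w^{(j)}$ by $\hat w^{(j)}$.

Each of the following statements fails with probability at most $1/16$.

- $L_N$ is empty. Its expected size is $1/16$.
- Inequality (5.1) holds at every level.
- $2^j\|w^{(j)}\|^2\le16N\|v\|^2$ at every level. This is Markov's inequality.
- At every level, the error in the sum over $x$ is at most $\sqrt{16N}$ times the square root of the left side of (5.1). This is Chebyshev's inequality, since the signs $\xi_j(x)$ are pairwise independent, and are independent of $w^{(j)}$ and $\hat w^{(j)}$.

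When all four hold, the total error is $O(n^42^{-m/2})\|v\|^2$. Take $2^m=\Theta(n^8\epsilon^{-2})$ and apply Lemma 5.1 to the $O(n^3)$ tables. ∎

| Cost | Setting | Previous upper bound | New |
|---|---|---|---|
| Seed bits read | Subcubes, non-adaptive, $k\le2^{n/10}$ | $O(kn)$ | $\Omega(kn)$ |
| Seed bits read | Affine, exact, adaptive, $k\le n$ | $O(kn)$ | $\Omega(kn)$ |
| Counters changed | Subcubes, norm-preserving sketch | $O(\epsilon^{-2})$ | at least $\epsilon^{-2+o(1)}$ |
| Counters changed | Affine, any linear sketch | $O(\epsilon^{-2})$ | $\Omega(\epsilon^{-2}/\log\epsilon^{-1})$ |
| Update time | Affine, any data structure | $O(n^3+\epsilon^{-2}n^2)$ | at most $\epsilon^{-1}\mathrm{poly}(n)$ |

Table 1: Comparison with [2] (first two rows) and [5] (last three rows). The last three rows assume $n=\omega(\log\epsilon^{-1})$.

## 6 Conclusion

Bitwise ranges lose the locality of points and intervals. For $k\le2^{n/10}$, a non-adaptive range-sum reads as many bits as an entire optimal seed contains, up to a constant factor. For $n=\omega(\log\epsilon^{-1})$, a norm-preserving sketch changes nearly as many counters as an entire optimal sketch contains. A data structure that is not a linear sketch can reduce the dependence on $\epsilon$ to its square root.

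**Future Work.** For subcubes, we have not extended Theorem 3.1 to unrestricted adaptivity, nor Theorem 4.1 to arbitrary estimators. We also do not know whether the exponent in Theorem 5.1 is optimal. Finally, our lower bounds count memory accesses, so they leave open whether an 8-universal hash function can have polynomial-time subcube sums.

## References

[1] J. Alman and H. Yu. Faster Update Time for Turnstile Streaming Algorithms. *SODA* 2020.

[2] N. Alon, L. Babai, and A. Itai. A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem. *J. Algorithms* 7 (1986).

[3] W. Beckner. Inequalities in Fourier Analysis. *Ann. of Math.* 102 (1975).

[4] V. Braverman and R. Ostrovsky. Recursive Sketching for Frequency Moments. arXiv:1011.2571.

[5] A. R. Calderbank, A. Gilbert, K. Levchenko, S. Muthukrishnan, and M. Strauss. Improved Range-Summable Random Variable Construction Algorithms. *SODA* 2005.

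[6] A. Carbery and J. Wright. Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding Frequent Items in Data Streams. *ICALP* 2002.

[8] G. Cormode, M. Garofalakis, and D. Sacharidis. Fast Approximate Wavelet Tracking on Streams. *EDBT* 2006.

[9] A. Ehrenfeucht and M. Karpinski. The Computational Complexity of (XOR, AND)-Counting Problems. ICSI technical report, 1990.

[10] J. Feigenbaum, S. Kannan, M. Strauss, and M. Viswanathan. An Approximate $L^1$-Difference Algorithm for Massive Data Streams. *FOCS* 1999.

[11] R. Kötter and F. R. Kschischang. Coding for Errors and Erasures in Random Network Coding. *IEEE Trans. Inform. Theory* 54 (2008).

[12] K. G. Larsen, J. Nelson, and H. L. Nguyễn. Time Lower Bounds for Nonadaptive Turnstile Streaming Algorithms. *STOC* 2015.

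[13] K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo, and O. Zamir. Optimal Non-Adaptive Cell Probe Dictionaries and Hashing. arXiv:2308.16042.

[14] J. Matoušek, A. Nikolov, and K. Talwar. Factorization Norms and Hereditary Discrepancy. *IMRN* 2020.

[15] J. Meng, H. Wang, J. Xu, and M. Ogihara. A Dyadic Simulation Approach to Efficient Range-Summability. arXiv:2109.06366.

[16] J. Meng, H. Wang, J. Xu, and M. Ogihara. On Efficient Range-Summability of IID Random Variables in Two or Higher Dimensions. arXiv:2110.07753.

[17] J. Nelson and H. L. Nguyễn. Sparsity Lower Bounds for Dimensionality Reducing Maps. *STOC* 2013.

[18] A. Siegel. On Universal Classes of Extremely Random Constant-Time Hash Functions. *SIAM J. Comput.* 33 (2004).

[19] S. Tirthapura and D. P. Woodruff. Rectangle-Efficient Aggregation in Spatial Data Streams. *PODS* 2012.

[20] L. G. Valiant and V. V. Vazirani. NP Is as Easy as Detecting Unique Solutions. *Theoret. Comput. Sci.* 47 (1986).

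## Appendix

*Proof of Lemma 3.1.* Suppose $a^2+b^2=1$, and put $z=ab\le1/2$. Then
$$a^6+b^6+\Big(\frac{a+b}{\sqrt2}\Big)^6=1-3z^2+\frac{(1+2z)^3}8=\frac54+\Big(z-\frac12\Big)^3\le\frac54 .$$
By homogeneity, this proves the case $m=1$.

The induction step is the tensorization argument familiar from hypercontractivity [3]. Write $g=u_0\otimes g_0+u_1\otimes g_1$. For $c\in\{0,1,*\}^{m-1}$, put $a_c=\langle g_0,u_c\rangle$ and $b_c=\langle g_1,u_c\rangle$. Apply in turn the case $m=1$, the triangle inequality in $\ell_3$, and the induction hypothesis:
$$
\begin{aligned}
\sum_{c'\in\{0,1,*\}^m}\langle g,u_{c'}\rangle^6
&\le\frac54\sum_c(a_c^2+b_c^2)^3\\
&\le\frac54\Big[\Big(\sum_ca_c^6\Big)^{1/3}+\Big(\sum_cb_c^6\Big)^{1/3}\Big]^3\\
&\le(5/4)^m\big(\|g_0\|^2+\|g_1\|^2\big)^3=(5/4)^m\|g\|^6 .\qquad∎
\end{aligned}
$$
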